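# One Inverse Step Has a Third Shell: Which Orbits a Bayes Denoiser Allows

Claude

*Autonomous unpublished manuscript*

## Abstract

Picard iteration for one DDIM inversion step is gradient descent on a strongly convex potential, yet it can fail to converge even with an exact score. We determine what it can do instead. Let $\rho=1-e^{-h}$ for the log-SNR gap $h$, and let $V$ be the largest posterior variance in units of the noise variance. The two known boundaries, for oscillation and divergence, lie at $V=2$ and $V=1+\rho^{-1}$. There is a third, at $V=1+\rho^{-2}$. (i) Up to it, every orbit converges to a fixed point or a 2-cycle, for every data law in every dimension. (ii) Immediately past it, every even period occurs, and a rescaled iterate of the solver can approximate any smooth map. (iii) Each odd period has its own threshold, which we compute exactly. For a sampled target and arbitrary data in $\mathbb R^D$, behaviour beyond period two is exponentially unlikely when $\rho\lesssim D^{-1/2}$, and this scale is sharp up to a logarithm. The same results show that constant-step gradient descent first admits chaos at condition number $3+2\sqrt2$.

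## 1 Introduction

Inverting a DDIM step means solving a fixed-point equation, usually by Picard iteration. Verbii (2026) showed that for the Bayes denoiser this iteration is unit-step gradient descent on a strongly convex potential. That paper locates two *shells* at scale-free depth $w$ from a data manifold. The dominant multiplier turns negative at $w=\frac12$ and reaches $-1$ at $w=1/(1+\rho)$. It also exhibits an exact score with an attracting 2-cycle, and concludes that an oscillating solver is no evidence against a model.

This leaves open which failures an exact score can produce. Can its solver have period three, or be chaotic? Linearising at the solution cannot decide this. Nor can a contraction argument for the two-step map, which also expands once the solution is unstable.

The answer continues the sequence of shells. The known ones are $w=1/(1+\rho^j)$ for $j=0,1$. The term $j=2$ separates period two from arbitrary dynamics.

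**Contributions.**

1. **A period-two theorem beyond the stability limit** (Thms. 1 and 2). An explicit energy decreases along orbits up to $V=1+\rho^{-2}$, in every dimension.
2. **The exact threshold of every period** (Thm. 3). The thresholds follow Sharkovskii's order, except that all even periods from 4 upward arrive together.
3. **Universality past the third shell** (Thm. 4), including chaos in dimension one.
4. **A step-size law with no assumption on the data** (Thm. 5), with a lower bound that matches up to a logarithm.
5. **Consequences for damping and for trained scores** (Cor. 6, Prop. 7). Inside the third shell, persistent two-step displacement bounds the model error from below.

## 2 Related Work

**Fixed-point inversion.** Pan et al. (2023) and Garibi et al. (2024) invert DDIM iteratively, and Zeng et al. (2026) study failures of such solvers empirically. The guarantees of Hong et al. (2024) and Verbii (2026) concern the regime where the iteration is nonexpansive or suitably damped. Moments of the posterior covariance are bounded for arbitrary data in *Distribution-Free Regularity Bounds for Diffusion Models* (2026). We know of no classification of the non-convergent orbits.

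**Period two, and descent with large steps.** Consider a gradient map whose Jacobian has spectrum in $[-\ell,\rho]$. For $\ell<1$ the descent lemma excludes cycles. For $\rho=0$, periods above two are excluded by the classical argument for symmetric networks with parallel updates (Goles and Olivos, 1980; Poljak and Turzík, 1986; Marcus and Westervelt, 1989). An unstable inversion step has $\rho>0$ and $\ell>1$, so neither result applies.

Chaos is known in particular examples. These include gradient descent on multiscale objectives (Kong and Tao, 2020) and the neuron of Aihara et al. (1990), which has the same form as the Picard map of a two-atom law. In one dimension, the curves $\rho\ell=1$ and $\rho\ell=1+\rho$ appear in the bifurcation diagram of the skew tent map (Ito et al., 1979; Nusse and Yorke, 1995).

**Borrowed tools and new claims.** We take the following from earlier work.

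- The two-point inequality and its converse are due to Wells (1973). See also Le Gruyer (2009) and Taylor et al. (2017).
- The bracketed term of our energy is the classical two-step energy of the period-two theorems.
- Passing from energy decrease to convergence follows Absil et al. (2005).
- Symmetrising and interpolating a cycle is the method that Goujaud et al. (2023) used for the heavy-ball iteration.
- Universality is meant in the sense of renormalised iterates, as in Turaev (2015).

The new claims are the energy inequality on the whole region $\rho\ell<1$, the threshold of each period in unrestricted dimension, the attainment of these thresholds by Bayes denoisers, and the step-size law.

## 3 Preliminaries and Problem Setup

Fix a DDIM step from noise level $t+1$ to level $t$, with log-SNR gap $h>0$, and put $\rho=1-e^{-h}\in(0,1)$. Let $\sigma=\sigma_{t+1}$, and let $X\in\mathbb R^D$ be the data scaled by $\sqrt{\bar\alpha_{t+1}}$. Its law is arbitrary. With $Z$ standard Gaussian, define
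$$m(x)=\mathbb E[X\mid X+\sigma Z=x],\qquad C(x)=\operatorname{Cov}(X\mid X+\sigma Z=x),\qquad V=\sup_x\frac{\lambda_{\max}(C(x))}{\sigma^2}.$$

For a latent $y$ at level $t$, call $b=\sqrt{\bar\alpha_{t+1}/\bar\alpha_t}\,y$ the *target*. If $y$ is a noised data sample, then $b=X+(1-\rho)\sigma Z$. The Picard iteration is $x_{k+1}=G(x_k)$, where
$$G(x)=b+\rho\,(x-m(x)),\qquad DG(x)=\rho\,\big(I-C(x)/\sigma^2\big).\tag{1}$$
The *standard start* is $x_0=b$.

Let $p$ be the density of $X+\sigma Z$. By Tweedie's formula, $G=\nabla g$ with $g(x)=\langle b,x\rangle-\rho\sigma^2\log p(x)$. Up to a constant, Verbii's potential is $\Psi=\frac12|x|^2-g$. By (1),
$$-\ell I\preceq\nabla^2g\preceq\rho I\tag{2}$$
holds with $\ell=\rho(V-1)$.

An orbit **settles** if both $(x_{2k})$ and $(x_{2k+1})$ converge. Its limit is then a fixed point or a 2-cycle. Periods are always least periods. We write $B[x,x']$ for the closed ball with diameter $[x,x']$.

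**Depth and variance.** At depth $w$ from a uniformly sampled manifold, $\lambda_{\max}(C)/\sigma^2=1/(1-w)$ to leading order in the noise (Verbii, 2026). Thus $V=1+\rho^{-j}$ corresponds to $w=1/(1+\rho^j)$. We use this only to interpret the thresholds.

## 4 Method and Results

The proofs are in App. B, using the lemmas of App. A.

### 4.1 Up to the third shell, every orbit settles

The first statement holds for any gradient map.

**Theorem 1 (Two-step energy).** *Let $g\in C^2(\mathbb R^D)$, $G=\nabla g$, $x_{k+1}=G(x_k)$ and $0\le\rho<\ell$. Define*
$$E(x)=|G(G(x))-x|^2+2(\ell-\rho)\big[g(x)+g(G(x))-\langle x,G(x)\rangle\big].$$
*If (2) holds on $B[x_k,x_{k+2}]$, then*
$$E(x_{k+1})\le E(x_k)-(1-\rho\ell)\,|x_{k+2}-x_k|^2.\tag{3}$$
*Suppose that this hypothesis holds for all large $k$, that $\rho\ell<1$, and that the orbit is bounded. Then $\sum_k|x_{k+2}-x_k|^2<\infty$. If $g$ is also real-analytic, the orbit settles.*

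The two-step map can expand by a factor $\ell^2$, which may be arbitrarily large. Only the product $\rho\ell$ enters the decrease in (3).

**Theorem 2 (The third shell).** *If $V\le1+\rho^{-2}$, every orbit of (1) settles, for every target and every start. For a given orbit, it suffices that $\lambda_{\max}(C)\le(1+\rho^{-2})\sigma^2$ on $B[x_k,x_{k+2}]$ for all large $k$.*

### 4.2 Each period has an exact threshold

Set $V_2=1+\rho^{-1}$, and $V_n=1+\rho^{-2}$ for even $n\ge4$. For odd $n=2J+1\ge3$, let $K_J(s)$ be the $J\times J$ Hankel matrix
$$K_J(s)_{ij}=s^{J+1-i-j}\,\mathbf 1\{i+j\le J+1\}.$$
Put $V_n=1+s$, where $s>\rho^{-2}$ solves
$$(\rho s-\rho^{-1})\,\|K_J(s)\|_{\rm op}=1.\tag{4}$$
The left side increases strictly from $0$ to $\infty$, so the solution is unique. For example,
$$V_3=1+\rho^{-1}+\rho^{-2},\qquad V_5=1+\rho^{-2}+\frac{\sqrt{1+4\rho^3(1+\rho)}-1}{2\rho^2(1+\rho)}.$$

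**Theorem 3 (Threshold of each period).** *Fix $\rho\in(0,1)$, $n\ge2$ and $v>0$. Some map (1) with $V\le v$, in some dimension, has a cycle of period $n$ if and only if $v>V_n$.*

*In that case the law can be compactly supported and the cycle attracting, with the standard start in its basin. Dimension $2$ suffices for even $n$, and dimension $n-1$ for odd $n$. Moreover,*
$$V_3>V_5>V_7>\cdots>V_4=V_6=V_8=\cdots>V_2,$$
*and $0<V_n-V_4\le\rho^{\,n-4}$ for odd $n$.*

Thus any excess over the third shell admits all but finitely many periods.

### 4.3 Past the third shell, the dynamics is arbitrary

**Theorem 4 (Universality).** *Let $v>1+\rho^{-2}$, let $F:\mathbb R^d\to\mathbb R^d$ be smooth, and let $\varepsilon>0$. There are a compactly supported law on $\mathbb R^{2d}$ with $V\le v$, a target $b$, a radius $r>0$ and an integer $n$ such that*
$$z\longmapsto\frac{G^n(b+rz)-b}{r}$$
*is within $\varepsilon$ of $(u,u')\mapsto(F(u),0)$ in $C^1$ on the closed unit ball. For $d=1$, the same holds on $\mathbb R$ with $F$ itself as the model map.*

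Take $F(z)=3\cos\pi z$ and $\varepsilon=1$. The rescaled iterate maps each of $[-\frac34,-\frac14]$ and $[\frac14,\frac34]$ over $[-1,1]$. This is a horseshoe, so $G$ has positive topological entropy already for one-dimensional data.

### 4.4 A step-size law for arbitrary data

The local form of Theorem 2 removes the hypothesis on $V$ when the target is sampled.

**Theorem 5 (Sampled targets).** *Let $P$ be the probability, over $b=X+(1-\rho)\sigma Z$, that the orbit from the standard start does not settle.*

*(a) For every law on $\mathbb R^D$ and every $\rho\le\frac1{10}$,*
$$P\le\exp\Big(\frac D2-\frac1{36\rho^2}\Big).$$

*(b) There are absolute constants $c,\rho_0>0$ such that, for $\rho\le\rho_0$ and $D\ge17\rho^{-2}\log(1/\rho)$, some compactly supported law has $P\ge c\rho^6$. For $D\ge\rho^{-9}$ there are laws with $P\to1$ as $\rho\to0$.*

For large $D$, the worst-case probability is therefore at most $e^{-D/2}$ when $\rho\le1/(6\sqrt D)$. It is at least $cD^{-3}$ once $\rho$ reaches a constant multiple of $\sqrt{(\log D)/D}$.

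### 4.5 Damping and trained scores

**Corollary 6 (Gradient descent).** *Let $\Psi$ be real-analytic with $0\prec\mu I\preceq\nabla^2\Psi\preceq\Lambda I$, and let $\eta>0$. If*
$$(1-\eta\mu)(\eta\Lambda-1)<1,$$
*every bounded orbit of $x\mapsto x-\eta\nabla\Psi(x)$ settles. If the product exceeds $1$, then for some such $\Psi$ on $\mathbb R$ an iterate of this map has a horseshoe.*

*In particular, bounded orbits settle for every step size when $\Lambda/\mu<3+2\sqrt2$, and this constant is optimal.*

The inversion potential has $\mu=e^{-h}$. The step $\eta=e^h$ makes the product vanish, and it gives the data-prediction form of the iteration,
$$x\mapsto e^hb-(e^h-1)\,m(x).$$
For compactly supported data this form always settles, at any stride. It is the classical endpoint $\rho=0$ of Theorem 1. So the two parametrisations have the same solution, but only the noise-prediction form can be chaotic on such data.

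Write $\operatorname{rms}(u_k)=\limsup_N\big(N^{-1}\sum_{k<N}|u_k|^2\big)^{1/2}$.

**Proposition 7 (A certificate from the orbit).** *Let $G=\nabla g$ satisfy (2) everywhere, with $0\le\rho<\ell$ and $\rho\ell<1$. Every bounded sequence $x_{k+1}=G(x_k)+e_k$ satisfies*
$$\operatorname{rms}(e_k)\ \ge\ \frac{1-\rho\ell}{2(\ell-\rho+2)}\,\operatorname{rms}(x_{k+2}-x_k).$$

For a trained network, $e_k$ is $\rho\sigma$ times the noise-prediction error at $x_k$. The network need not be a gradient field. Given a bound on $V$, evaluating the right side takes forward passes only.

## 5 Calibration

The table evaluates the thresholds at three values of $\rho$ that Verbii (2026) reports for the linear DDPM schedule. All entries come from the closed forms above.

| Step | $\rho$ | $V_2$ | $V_4$ | $V_5$ | $V_3$ | Second shell $w$ | Third shell $w$ |
|---|---|---|---|---|---|---|---|
| $t=4$, stride 1 | 0.1180 | 9.47 | 72.76 | 72.88 | 81.24 | 0.894 | 0.986 |
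| $t=0$, stride 1 | 0.3257 | 4.07 | 10.43 | 10.74 | 13.50 | 0.754 | 0.904 |
| worst step, stride 20 | 0.8740 | 2.14 | 2.31 | 2.82 | 3.45 | 0.534 | 0.567 |

The period-two window $(V_2,V_4]$ is wide on fine schedules and narrow on coarse ones.

Verbii's two-atom example has atoms $\pm1$ and $\sigma=0.3$, so $V=100/9$. By Theorem 2 it settles for every target and start when $\rho\le0.314$. This covers three of the four values of $\rho$ in that experiment.

## 6 Discussion and Conclusion

Between the second and third shells, an exact score can fail only by converging to a 2-cycle. Any other behaviour there is model error. Past the third shell, long periods and chaos are compatible with a perfect model. The exception is a short odd period, which still proves that either $V>V_n$ or the score is inexact.

**Limitations.** The odd thresholds are exact when the dimension is unrestricted, and we do not determine them in fixed dimension. The extremal laws are full-dimensional, so we do not claim sharpness among uniform laws on manifolds. The constants in Theorem 5(a) are not optimised: at $D=3072$ the bound is informative only for $\rho$ below about $0.004$. Theorem 5 also does not locate the step size at which $P$ becomes of order one. No trained network was tested.

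## References

- P.-A. Absil, R. Mahony, B. Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.
- K. Aihara, T. Takabe, M. Toyoda (1990). Chaotic neural networks. *Phys. Lett. A* 144.
- H. J. Brascamp, E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- *Distribution-Free Regularity Bounds for Diffusion Models* (2026). arXiv:2612.37978.
- D. Garibi et al. (2024). ReNoise: real image inversion through iterative noising. *ECCV*.
- E. Goles, J. Olivos (1980). Periodic behaviour of generalized threshold functions. *Discrete Math.* 30.
- B. Goujaud, A. Taylor, A. Dieuleveut (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
- S. Hong et al. (2024). On exact inversion of DPM-Solvers. *CVPR*.
- S. Ito, S. Tanaka, H. Nakada (1979). On unimodal linear transformations and chaos I, II. *Tokyo J. Math.* 2.
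- L. Kong, M. Tao (2020). Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. *NeurIPS*.
- E. Le Gruyer (2009). Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geom. Funct. Anal.* 19.
- C. M. Marcus, R. M. Westervelt (1989). Dynamics of iterated-map neural networks. *Phys. Rev. A* 40.
- H. E. Nusse, J. A. Yorke (1995). Border-collision bifurcations for piecewise smooth one-dimensional maps. *Int. J. Bifurcation and Chaos* 5.
- Z. Pan et al. (2023). Effective real image editing with accelerated iterative diffusion inversion. *ICCV*.
- S. Poljak, D. Turzík (1986). On an application of convexity to discrete systems. *Discrete Appl. Math.* 13.
- A. Taylor, J. Hendrickx, F. Glineur (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161.
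- D. Turaev (2015). Maps close to identity and universal maps in the Newhouse domain. *Comm. Math. Phys.* 335.
- G. Verbii (2026). One inverse step is a convex program: Bayes-limit calibration of diffusion inversion. arXiv:2608.23094.
- J. C. Wells (1973). Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* 8.
- Y. Zeng, Y. Hosoya, H. T. T. Tran, T. Okatani (2026). When does high-CFG diffusion inversion fail? arXiv:2607.04731.

## A Four Lemmas

### A.1 The two-point inequality

For points $x,x'$, put $a=x'-x$, $a^+=G(x')-G(x)$ and
$$Q=\langle\rho a-a^+,\ \ell a+a^+\rangle=\rho\ell|a|^2-(\ell-\rho)\langle a,a^+\rangle-|a^+|^2.$$

**Lemma 8.** *Let $\rho+\ell>0$.*

*(a) If $G=\nabla g$ and (2) holds on $B[x,x']$, then*
$$\Big|g(x')-g(x)-\tfrac12\langle G(x)+G(x'),a\rangle\Big|\le\frac{Q}{2(\rho+\ell)}.\tag{5}$$

*(b) Suppose a function $g$ and a vector field $G$ on a closed set satisfy (5) for all pairs of points. Then $g$ has a $C^1$ extension to $\mathbb R^D$, with gradient $G$ on that set, for which $\frac\rho2|x|^2-g$ and $g+\frac\ell2|x|^2$ are convex.*

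*Proof.* (a) Put $f=\frac\rho2|x|^2-g$, $L=\rho+\ell$ and $q=\nabla f(x')-\nabla f(x)=\rho a-a^+$. Then $q=Ha$ for a symmetric matrix $0\preceq H\preceq LI$. Hence $\langle q,La-q\rangle\ge0$, which says that $z=x'-q/L$ lies in $B[x,x']$. The Hessian bounds on this ball give
$$f(x)+\langle\nabla f(x),z-x\rangle\le f(z)\le f(x')+\langle\nabla f(x'),z-x'\rangle+\tfrac L2|z-x'|^2.$$
So $f(x')-f(x)-\langle\nabla f(x),a\rangle\ge|q|^2/(2L)$. Subtracting $\frac12\langle q,a\rangle$ gives one sign in (5), because the trapezoid rule is exact for the quadratic part of $f$. Exchanging the points gives the other sign.

(b) Wells's extension theorem states that a jet $(f,\nabla f)$ on a closed set extends to a function with $M$-Lipschitz gradient if, for all pairs,
$$\Big|f(x')-f(x)-\tfrac12\langle\nabla f(x)+\nabla f(x'),a\rangle\Big|\le\frac M4|a|^2-\frac1{4M}|\nabla f(x')-\nabla f(x)|^2.$$
For $f=g+\frac{\ell-\rho}4|x|^2$ and $M=(\rho+\ell)/2$, this condition is (5). ∎

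The derivatives of the right side of (5) in $\rho$ and in $\ell$ are
$$\frac{|\ell a+a^+|^2}{2(\rho+\ell)^2}\qquad\text{and}\qquad\frac{|\rho a-a^+|^2}{2(\rho+\ell)^2}.\tag{6}$$
They cannot both vanish when $a\ne0$. Thus (5) becomes strict for distinct points when both parameters increase.

### A.2 Properties of Bayes maps

**Lemma 9.** *For any data law, $g$ is real-analytic and $|G(x)|\le\rho|x|+K$ for a constant $K$. In particular, all orbits are bounded.*

*Moreover, $G$ splits orthogonally into an affine contraction and a map of the form (1) on the affine hull of the data. On each compact set, the latter map satisfies $DG\preceq\rho'I$ for some $\rho'\in[0,\rho)$.*

*Proof.* A Gaussian convolution is positive and real-analytic. Choose $R$ with $\mathbb P(|X|\le R)\ge\frac12$. Jensen's inequality under the posterior gives
$$e^{|x-m(x)|^2/2\sigma^2}\le\Big(\mathbb E\,e^{-|x-X|^2/2\sigma^2}\Big)^{-1}\le2e^{(|x|+R)^2/2\sigma^2},$$
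which implies the growth bound.

The posterior depends only on the projection of $x$ onto the affine hull, and the normal component of $m$ is constant. This gives the splitting. On the hull, $C(x)$ is continuous and positive definite, so (1) gives the last claim. ∎

### A.3 Realising a gradient map by a data law

**Lemma 10.** *Let $g$ be smooth, with $-\ell I\preceq\nabla^2g\preceq\rho'I$ and $\rho'<\rho$. Fix a target $b$ and a compact set $S$. There are compactly supported laws, indexed by $\sigma$ and satisfying $V\le1+\ell/\rho$, whose maps (1) converge to $\nabla g$ in $C^1(S)$ as $\sigma\to0$.*

*Proof.* Put $v=1+\ell/\rho$ and
$$\phi(x)=\tfrac12|x|^2-\big(g(x)-\langle b,x\rangle\big)/\rho.$$
Then $\nabla g=b+\rho(x-\nabla\phi)$ and $(1-\rho'/\rho)I\preceq\nabla^2\phi\preceq vI$. The convex conjugate $\phi^*$ is therefore smooth, with $\nabla^2\phi^*\succeq I/v$.

Take a ball $B$ whose interior contains $\nabla\phi(S)$. Give $X$ the density proportional to
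$$\mathbf 1_B(u)\exp\big((\tfrac12|u|^2-\phi^*(u))/\sigma^2\big).$$
The posterior at $x$ is proportional to $\mathbf 1_B(u)\exp\big((\langle x,u\rangle-\phi^*(u))/\sigma^2\big)$. By the Brascamp–Lieb inequality, a density $e^{-U}$ on a convex set with $\nabla^2U\succeq\lambda I$ has covariance at most $I/\lambda$. Hence $C(x)\preceq v\sigma^2I$ for every $x$.

Substitute $u=\nabla\phi(x)+\sigma z$, and normalise the posterior density to equal $1$ at $z=0$. It is bounded by $e^{-|z|^2/2v}$. For each $z$ it tends to $\exp(-\frac12z^\top\nabla^2\phi(x)^{-1}z)$, uniformly over $x\in S$. Dominated convergence gives $m\to\nabla\phi$ and $C/\sigma^2\to\nabla^2\phi$ uniformly on $S$. ∎

Dilating $X$, $b$ and $\sigma$ by a common factor conjugates $G$ and preserves $V$. So these examples exist at any prescribed noise level.

### A.4 Inserting local dynamics along a cycle

A **strict $n$-cycle** for $(\rho,\ell)$ consists of distinct points $x_k$ and numbers $g_k$, for $k\in\mathbb Z_n$, with the following property. The assignments $g(x_k)=g_k$ and $G(x_k)=x_{k+1}$ satisfy (5) strictly for all distinct pairs.

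**Lemma 11.** *Suppose a strict $n$-cycle exists in $\mathbb R^D$. Let $\gamma_0,\dots,\gamma_{n-1}$ be smooth functions whose Hessians have spectra in one compact subinterval of $(-\ell,\rho)$. Put $\Gamma=\nabla\gamma_{n-1}\circ\cdots\circ\nabla\gamma_0$.*

*(a) If $\Gamma$ has a point of period $j$, a strict $nj$-cycle exists in $\mathbb R^D$.*

*(b) For each $\varepsilon>0$ there are a compactly supported law with $V\le1+\ell/\rho$, a target $b$ and a radius $r$ such that $z\mapsto(G^n(b+rz)-b)/r$ is within $\varepsilon$ of $\Gamma$ in $C^1$ on the closed unit ball. For $0<k<n$, the image under $G^k$ of the closed ball of radius $r$ about $b$ is disjoint from that ball.*

*Proof.* Choose $\rho'<\rho$ and $\ell'<\ell$ so that the cycle remains strict and all the Hessian spectra lie in $[-\ell',\rho']$. Choose $R>1$ larger than the norm of every point visited by the partial compositions, starting from the unit ball or from the periodic orbit in (a). For $|z|\le R$, define
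$$g(x_k+rz)=g_k+r\langle x_{k+1},z\rangle+r^2\gamma_k(z).$$
Then $\nabla g(x_k+rz)=x_{k+1}+r\nabla\gamma_k(z)$.

For small $r$ these $n$ balls are disjoint. Inequality (5) with parameters $(\rho',\ell')$ holds within each ball by Lemma 8(a). It holds between different balls by strictness and continuity. In the coordinate $z$, the return map to the first ball is $\Gamma$.

In case (a) we obtain a cycle of period $nj$ that satisfies (5) for $(\rho',\ell')$. By (6) it is strict for $(\rho,\ell)$.

For (b), extend $g$ by Lemma 8(b) and mollify. The mollified functions have Hessian spectra in $[-\ell',\rho']$, and they converge to $g$ in $C^2$ on compact subsets of the open balls. Apply Lemma 10 with $b=x_0$, and then dilate. ∎

## B Full Proofs

### B.1 Theorem 1 and Proposition 7

Consider $x_{k+1}=G(x_k)+e_k$, where $e_k=0$ for Theorem 1. Put
$$a_k=x_{k+2}-x_k,\qquad a_k^+=G(x_{k+2})-G(x_k)=a_{k+1}-e_{k+2}+e_k,$$
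$$H_k=g(x_k)+g(x_{k+1})-\langle x_k,x_{k+1}\rangle.$$
For the pair $(x_k,x_{k+2})$, let $T_k$ be the quantity inside the absolute value in (5), and let $Q_k\ge0$ be the corresponding $Q$. Then
$$H_{k+1}-H_k=g(x_{k+2})-g(x_k)-\langle x_{k+1},a_k\rangle=T_k+\tfrac12\langle a_k,a_k^+\rangle-\langle e_k,a_k\rangle.$$
Since $0<\ell-\rho\le\ell+\rho$, inequality (5) gives $2(\ell-\rho)T_k\le Q_k$. The cross term in $Q_k$ now cancels:
$$2(\ell-\rho)\big(H_{k+1}-H_k+\langle e_k,a_k\rangle\big)\le\rho\ell|a_k|^2-|a_k^+|^2.\tag{7}$$

With $e_k=0$ we have $a_k^+=a_{k+1}$, and (7) is (3). The energy is bounded on a bounded orbit, so $\sum|a_k|^2<\infty$ when $\rho\ell<1$.

**Convergence in the analytic case.** The bracket in $E$ has gradient $DG(x)\big(G(G(x))-x\big)$. Hence $|\nabla E(x_k)|\le K|a_k|$ along a bounded orbit.

The values $E(x_k)$ eventually decrease to a limit $E_\infty$, and $E=E_\infty$ on the compact set of limit points of the orbit. Put $u_k=E(x_k)-E_\infty$. Apply the Łojasiewicz gradient inequality on a finite cover of that set. It gives $\theta\in[\frac12,1)$ and $K'$ with $u_k^\theta\le K'|a_k|$ for all large $k$.

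If $u_k=0$ for some large $k$, then (3) gives $a_k=0$, and the orbit settles. Otherwise, concavity and (3) give
$$u_k^{1-\theta}-u_{k+1}^{1-\theta}\ge(1-\theta)\,u_k^{-\theta}(u_k-u_{k+1})\ge\frac{(1-\theta)(1-\rho\ell)}{K'}\,|a_k|.$$
Thus $\sum|a_k|<\infty$, and the even and odd subsequences are Cauchy. This proves Theorem 1.

**Nonzero errors.** Let $\bar a$ and $\bar e$ be the root mean squares of $a_k$ and $e_k$ over $k<N$. Since the sequence is bounded, the mean of $|a_k^+|^2$ is at least $\bar a^2-4\bar a\bar e-o(1)$ as $N\to\infty$. Averaging (7) therefore gives
$$(1-\rho\ell)\,\bar a^2\le2(\ell-\rho+2)\,\bar a\,\bar e+o(1).$$
Taking upper limits proves Proposition 7. ∎

### B.2 Theorem 2

By Lemma 9 we may restrict to the affine hull of the data. The local hypothesis is preserved, because the projection of $B[x,x']$ contains the ball whose diameter joins the projected points.

The orbit is bounded, so all the balls $B[x_k,x_{k+2}]$ lie in one compact set. On them, for large $k$,
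$$-\rho^{-1}I\preceq DG\preceq\rho'I\qquad\text{with }0\le\rho'<\rho.$$
Since $\rho'\rho^{-1}<1$ and $g$ is analytic, Theorem 1 applies. ∎

### B.3 Theorem 3

For existence, it suffices to find a strict $n$-cycle for $\ell=\rho(v-1)$. Lemma 11(b), with all $\gamma_k=0$ and $\varepsilon=\frac12$, then makes $G^n$ a contraction of a ball about $b$ into itself. Its fixed point has period $n$ under $G$ and attracts the standard start.

**Period two.** If $\ell>1$, the points $\pm1$ with $g_0=g_1=0$ form a strict cycle. Indeed the left side of (5) vanishes, while $Q=4(1+\rho)(\ell-1)>0$.

Conversely, suppose $V\le V_2$, so that $DG\succeq-I$. A 2-cycle $\{x,x+a\}$ has $a^+=-a$. This forces $\langle DG\,a,a\rangle=-|a|^2$ along the segment. By analyticity the identity holds on the whole line, which contradicts $|G(x)|\le\rho|x|+K$.

**Even periods $n=2j\ge4$.** Theorem 2 gives necessity. If $\rho\ell>1$, choose $\rho'\in(1/\ell,\rho)$ and put $H=\operatorname{diag}(\rho',-1/\rho')$. Let $H_\varphi$ be $H$ conjugated by the rotation through $\varphi$.

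The product $H_\varphi H$ has determinant $1$. Its trace exceeds $2$ at $\varphi=0$, and the product equals $-I$ at $\varphi=\pi/2$. For $j\ge3$, some $\varphi$ gives trace $2\cos(2\pi/j)$, so the product is conjugate to a rotation of order $j$. For $j=2$, take $\varphi=\pi/2$. Apply Lemma 11(a) to the strict 2-cycle, placed in the plane, with the linear maps $H$ and $H_\varphi$.

**Odd periods: an averaged inequality.** Let $n=2J+1$ and let $s$ solve (4). For the rest of the proof, put $\ell=\rho s$ and $\beta=\rho\ell-1>0$.

For an $n$-periodic sequence, set $d_k=\frac1n\sum_i|x_{i+k}-x_i|^2$. Then $d_0=0$ and $d_k=d_{n-k}$. Expanding inner products gives
$$\frac1n\sum_i\langle x_{i+1}+x_{i+k+1},\,x_{i+k}-x_i\rangle=\frac{d_{k+1}-d_{k-1}}2,$$
$$\frac1n\sum_i\langle x_{i+k+1}-x_{i+1},\,x_{i+k}-x_i\rangle=\frac{d_{k+1}+d_{k-1}}2-d_1.$$
Average (5) over the pairs $(x_i,x_{i+k})$ of a cycle. The values of $g$ cancel, leaving
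$$(\rho+\ell)\,|d_{k+1}-d_{k-1}|+(\ell-\rho)(d_{k+1}+d_{k-1}-2d_1)\le2\beta d_k.\tag{8}$$
Write $W_i=d_{2i}$, so that $d_{2i-1}=W_{J+1-i}$ and $d_1=W_J$. Taking $k=2i-1$ and dropping the absolute value gives
$$\ell W_i\le\rho W_{i-1}+\beta W_{J+1-i}+(\ell-\rho)W_J,\qquad1\le i\le J.\tag{9}$$
This has the form $W\le\mathcal MW$ for a nonnegative $J\times J$ matrix $\mathcal M$. The terms in $W_{i-1}$ and $W_J$ make $\mathcal M$ irreducible.

**Odd periods: the extremal vector.** The matrix $K_J(s)$ is nonnegative, symmetric and irreducible. Let $\delta$ be its positive Perron vector, and set $\delta_{J+1}=0$. By (4), $\delta=(\beta/\rho)K_J(s)\delta$. Subtracting $s$ times row $i+1$ from row $i$ gives
$$\rho\delta_i=\ell\delta_{i+1}+\beta\delta_{J+1-i},\qquad1\le i\le J.\tag{10}$$
In particular, $\delta$ is decreasing. Put $W^*_i=\delta_1+\dots+\delta_i$. Summing (10) from $i$ to $J$ shows that $W^*$ satisfies (9) with equality.

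Thus $\mathcal M$ has a positive fixed vector. By the Perron–Frobenius theorem, it also has a positive left fixed vector $\pi$.

**Odd periods: necessity.** Suppose $V\le V_n$ and a cycle of period $n$ exists. Restrict to the affine hull. By Lemmas 8 and 9, the cycle satisfies (5) with parameters $(\rho',\ell)$ for some $\rho'<\rho$. By (6), it then satisfies (9).

For $i=1$ that inequality is strict, unless $x_{j+2}-x_{j+1}=-\ell(x_{j+1}-x_j)$ for every $j$. This is impossible on a nonconstant cycle, because $\ell>1$. Therefore
$$\pi^\top W<\pi^\top\mathcal MW=\pi^\top W,$$
a contradiction.

**Odd periods: existence.** Let $A_{i,r}=\{i,\dots,i+r-1\}\subset\mathbb Z_n$. Since $2$ is invertible modulo $n$, we may define all the points by
$$x_{2i}=\bigoplus_{r=1}^J\sqrt{\tfrac12(\delta_r-\delta_{r+1})}\;\mathbf 1_{A_{i,r}}.$$
For $0\le j\le J$,
$$|x_{2i+2j}-x_{2i}|^2=\sum_r(\delta_r-\delta_{r+1})\min(j,r)=W^*_j.$$
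Centre these distinct points. They then span at most $n-1$ dimensions, and their Gram matrix is circulant. Hence, with all $g_k=0$, inequality (5) for a pair at lag $k$ is exactly (8).

For $k=2i-1$, inequality (8) is an equality, because $W^*$ is increasing and satisfies (9) with equality. The even lags follow from the symmetry $k\mapsto n-k$.

Every pair has $|a^+|=|a|$, so $\rho a-a^+\ne0$. By (6), the cycle is strict for every larger value of $\ell$, that is, for every $v>V_n$.

**Order of the thresholds.** The matrix $K_{J+1}(s)$ dominates $sK_J(s)$ entrywise, after padding with zeros. Since $s>1$, the root of (4) decreases strictly with $J$. Finally, $\|K_J(s)\|_{\rm op}\ge s^{J-1}\ge\rho^{2-2J}$, so (4) gives $s-\rho^{-2}\le\rho^{2J-3}=\rho^{n-4}$. ∎

### B.4 Theorem 4 and Corollary 6

Put $\ell=\rho(v-1)>1/\rho$, and choose $\rho'\in(1/\ell,\rho)$. Given a strict $n$-cycle on $\mathbb R$ with $n$ even, take linear maps with slopes
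$$\rho',\ -1/\rho',\ -1,\ \dots,\ -1.$$
Their composition is $z\mapsto-z$, so Lemma 11(a) gives a strict $2n$-cycle. Starting from period two, we obtain strict cycles of every length $2^j$ on $\mathbb R$, and hence in every dimension.

On $\mathbb R^{2d}$, put $\theta=\rho/2$. Let $\chi$ be smooth, compactly supported and equal to $1$ near the closed unit ball. Define
$$\gamma_0=\tfrac\theta2|u|^2,\qquad\gamma_1=\theta'\chi(u,u')\,\langle u',F(u/\theta)\rangle,\qquad\gamma_2=-\theta\langle u,u'\rangle.$$
For small $\theta'>0$, all three Hessians have norm at most $\rho/2$. The gradients act in turn as
$$(u,u')\mapsto(\theta u,0)\mapsto(0,\theta'F(u))\mapsto(-\theta\theta'F(u),0).$$
Let each of the remaining $n-3$ gradients be multiplication by $-(\theta\theta')^{-1/(n-3)}$. For large $n=2^j$ this scalar lies in $(-\ell,0)$, and $n-3$ is odd. So $\Gamma(u,u')=(F(u),0)$ on the unit ball, and Lemma 11(b) applies.

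On $\mathbb R$, take $\gamma_0'=-\theta'\chi F$, followed by $n-1$ multiplications by $-(\theta')^{-1/(n-1)}$. This proves Theorem 4.

For Corollary 6, the descent map is a gradient map that satisfies (2) with
$$\rho=\max(1-\eta\mu,0),\qquad\ell=\max(\eta\Lambda-1,1).$$
If the stated product is below $1$, so is $\rho\ell$, and Theorem 1 applies. If the product exceeds $1$, neither maximum alters its first argument. Take the one-dimensional horseshoe map $G=\nabla g$ of §4.3 for these parameters, and set $\Psi=(\frac12x^2-g)/\eta$.

Finally, the maximum of the product over $\eta$ is $(\Lambda-\mu)^2/(4\mu\Lambda)$. This crosses $1$ at $\Lambda/\mu=3+2\sqrt2$. ∎

### B.5 Theorem 5

Scale so that $\sigma=1$.

**Part (a).** Let $\pi_x$ be the posterior at $x$, and put $M(x)=\int e^{|u-x|^2/4}\,d\pi_x(u)$. Then $\int Mp=2^{D/2}$. The density of $b$ is at most $(1-\rho)^{-D}p$, so
$$\mathbb EM(b)\le(\sqrt2/0.9)^D\le e^{D/2}.$$
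Set $T=1/(36\rho^2)$. By Markov's inequality, $\log M(b)\le T$ except with probability $e^{D/2-T}$. Fix such a target. Jensen's inequality gives $|m(b)-b|\le2\sqrt T$.

For $|x-b|\le\sqrt T$, put $S^2=\int|u-b|^2\,d\pi_x(u)$. The two relative entropies between $\pi_x$ and $\pi_b$ sum to $\langle x-b,m(x)-m(b)\rangle$. The entropy inequality therefore gives
$$S^2/4\le\mathrm{KL}(\pi_x\,\|\,\pi_b)+\log M(b)\le\sqrt T\,(S+2\sqrt T)+T.$$
Hence $S\le6\sqrt T$. Throughout this ball,
$$\lambda_{\max}(C(x))\le36T=\rho^{-2},\qquad|G(x)-b|\le7\rho\sqrt T\le\sqrt{T/2}.$$
So the orbit stays within $\sqrt{T/2}$ of $b$, and every ball $B[x_k,x_{k+2}]$ stays within $\sqrt T$ of $b$. By Theorem 2, the orbit settles.

**Part (b): the law.** Put
$$R=4\rho^{-1}\sqrt{\log(1/\rho)},\qquad D_0=\lceil R^2\rceil,\qquad\varphi_R=(2\pi)^{-D_0/2}e^{-R^2/2}.$$
All asymptotics below are as $\rho\to0$. Take a very large cube $\mathcal C\subset\mathbb R^{D_0}$ for which $N=\rho^5\varphi_R|\mathcal C|$ is an integer. Draw $X_1,\dots,X_N$ independently and uniformly from it, and use the law proportional to
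$$\mathrm{Leb}|_{\mathcal C}+\varphi_R^{-1}\sum_i\delta_{X_i}.$$
The unnormalised posterior weight of atom $i$ at $x$ is $w_i(x)=e^{(R^2-|x-X_i|^2)/2}$.

The data sample is an atom with probability at least $\rho^5/2$. By symmetry, condition on its being $X_1$, and write $b=X_1+\zeta$ with $\zeta=(1-\rho)Z$. Let $B_0,B_1,B_2$ be the closed balls of radius $\rho^2$ about
$$z_0=X_1+\zeta,\qquad z_1=X_1+(1+\rho)\zeta,\qquad z_2=X_1+(1+\rho+\rho^2)\zeta.$$

**Part (b): three events.**

1. We require $R/|\zeta|-1-\rho\in[\rho^2/3,\,2\rho^2/3]$. This places $|Z|$ in an interval of length at least $\rho$, within $o(1)$ of $\sqrt{D_0}$. The density of $|Z|$ there tends to $\pi^{-1/2}$, so the event has probability at least $\rho/2$.
2. We require $X_1$ to be far from the boundary of $\mathcal C$. Precisely, within distance $2R$ of $X_1$, the Lebesgue part should have unnormalised posterior mass $1+O(\rho^5)$ and first moment $O(\rho^5)$ about $x$. For a large enough cube this has probability at least $\frac12$, independently of $\zeta$.
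3. Given $X_1$ and $\zeta$, the other atoms satisfy
$$\mathbb E\sup_{x\in B_j}\sum_{i\ge2}(1+|x-X_i|)\,w_i(x)\le\rho^5\,\mathbb E\big[(2+|Z|)e^{\rho^2|Z|}\big]=O(\rho^5R).$$
We require all three suprema to be $O(\rho^5R)$. By Markov's inequality, this has conditional probability at least $\frac12$.

**Part (b): the orbit.** On these events, for $x$ in any of the three balls,
$$G(x)=b+\rho\,\frac{w_1(x)}{1+w_1(x)}\,(x-X_1)+O(\rho^6R^2).$$
The first event gives $\log w_1\ge\rho^2R^2/4=4\log(1/\rho)$ on $B_0\cup B_1$, and $\log w_1\le-4\log(1/\rho)$ on $B_2$. Therefore
$$G(x)=z_{j+1}+\rho(x-z_j)+o(\rho^3)\ \text{ on }B_j\ (j=0,1),\qquad G(x)=z_0+o(\rho^3)\ \text{ on }B_2.$$
So $G$ maps $B_0\to B_1\to B_2\to B_0$. The balls are disjoint and the orbit starts at $z_0=b$, so it does not settle.

Averaged over the positions of the atoms, this has probability at least $\rho^6/16$. Some fixed configuration does at least as well. Since $D_0\le17\rho^{-2}\log(1/\rho)$, padding with zero coordinates proves the first claim.

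For $D\ge\rho^{-9}$, take $\lfloor D/D_0\rfloor$ independent copies of this law and pad again. The iteration acts separately on each block, and $\rho^6\lfloor D/D_0\rfloor\to\infty$. Hence some block fails to settle with probability tending to one. ∎
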